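# Certifying history-dependent quantum sources without test rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spot-checking certifies a non-i.i.d. quantum source by destroying each system with probability $p$ and inferring the average value of an observable over the rest. We show that a small coherent memory reduces this cost from $p$ to order $p^2$. Our protocol delivers every system in the round in which it is emitted, with infidelity at most $\frac{12}{11}p^2$, and attains the leading confidence radius of spot-checking at rate $p$. The source may entangle different rounds and act coherently on everything already delivered. For $N$ rounds, accuracy $\epsilon$ and failure probability $\delta$, the infidelity per round is $O[\ln^2(1/\delta)/(N^2\epsilon^4)]$, so the total disturbance vanishes as $N$ grows. We prove that this rate is optimal in all three parameters, that one qubit of memory attains it, and that no protocol without quantum memory improves on spot-checking by more than a constant factor. We also certify many noncommuting observables simultaneously, with no dependence on the dimension or on a shadow norm.

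## I. Introduction

A quantum source that supplies a communication or computation task has to be monitored while it runs. Drift, memory and adversarial control can make an earlier calibration irrelevant, so the evidence must come from the same stream of systems that the task uses. Collecting that evidence damages the stream. A certification protocol is therefore judged by the width of its confidence interval and by the damage it causes.

Here we determine the optimal relation between these two quantities. Our starting point is the certification theorem of Navarro and Zambrano [1, Theorem 4]. In their model, the state $\rho_t$ of round $t$ may depend arbitrarily on the past. They test each round with probability $p$ and estimate the average of $\operatorname{tr}(W\rho_t)$ over the untested rounds, with a radius of order $\sqrt{\ln(1/\delta)/(pN)}$. We obtain the same radius while delivering all $N$ systems, each with infidelity of order $p^2$.

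Spot-checking was previously analyzed for independent rounds in Ref. [2], and Zhang, Seshadri and Knill obtained asymptotically tight bounds for dependent rounds [3]. Related work treats learning and classical shadows without independence [4, 5]. For i.i.d. copies, collective measurements now estimate $L$ observables from $O[\log L\log(L/\delta)/\epsilon^2]$ copies in any dimension [6, 7]. For estimating a general expectation value, all these approaches consume at least of order $\epsilon^{-2}$ systems, however long the source runs.

Weak collective measurements offer an alternative. It has long been known that one pointer coupled to a large product ensemble can measure an average with little disturbance [8, 9]. The same principle underlies gentle measurements [10] and online shadow tomography, where compactly supported pointers also appear [11]. Auxiliary registers that accumulate information from many copies have been used to verify entangled pairs [12], and gentle measurements of separate i.i.d. copies were studied in Ref. [13]. We take the pointer coupling from this literature.

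Its usual analysis does not cover the sources of Ref. [1]. If the source emits the qubits of a GHZ state, then $\operatorname{tr}(\sigma_z\rho_t)=0$ in every round, while a pointer coupled to the whole stream reports an average near $\pm1$. Moreover, delivered systems are entangled with the pointer. A source that recovers them can correlate its later emissions with the apparatus.

We handle both effects by reading and resetting the pointer after each block of about $1/p$ rounds. The main technical step shows that, under arbitrary coherent feedback, the readout error has mean exactly zero and controlled variance. The block errors then form a martingale. Together with matching lower bounds, this gives the following optimal infidelities per round, for small $\epsilon$, $\delta\le1/4$ and $N\ge C\ln(1/\delta)/\epsilon^2$.

| Certifier | Source | Optimal infidelity per round |
|---|---|---|
| No quantum memory | i.i.d. or arbitrary | $\Theta[\ln(1/\delta)/(N\epsilon^2)]$, attained by spot-checking |
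| Quantum memory (one qubit suffices) | Arbitrary | $\Theta[\ln^2(1/\delta)/(N^2\epsilon^4)]$ |
| Quantum memory | Classical memory only | $\Theta[1/(N^2\epsilon^2)]$ |

The second row is our main result. The third is the familiar scaling of a collective weak measurement, which survives classical feedback but is unattainable for general sources.

Section II defines the model and the cost of a protocol. Section III proves the confidence bounds. Section IV gives protocols with one memory qubit and for many observables. Section V proves the lower bounds, and Section VI discusses limitations.

## II. Source model and abstract certifier

In each round $t=1,\dots,N$, a source emits a finite-dimensional system $A_t$. A trusted *certifier* applies an instrument to $A_t$ and its own private memory, possibly publishes a classical record, and delivers $A_t$ before the next round begins. After the last round it publishes an estimate $\hat\omega$.

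The source may hold a quantum memory, and it has access to all delivered systems and published records. Before each emission it applies an arbitrary instrument to them. Any use of the delivered systems is included in these instruments.

Let $\mathcal F_{t-1}$ contain the source's classical outcomes and the published records up to the emission of $A_t$. As in Ref. [1], $\rho_t$ is the state of $A_t$ conditioned on $\mathcal F_{t-1}$. We write $\rho_t'$ for the delivered state under the same conditioning. For a Hermitian observable $W$, set
$$
\omega_t=\operatorname{tr}(W\rho_t),\qquad \bar\omega=\frac1N\sum_{t=1}^N\omega_t .
$$
After a shift and a rescaling, the extreme eigenvalues of $W$ are $\pm1$. Our upper bounds use only $\|W\|_\infty\le1$.

A certifier is *$(\epsilon,\delta)$-valid* for a class of sources if $\Pr(|\hat\omega-\bar\omega|>\epsilon)\le\delta$ for each source in the class. When no class is named, we mean all sources. Throughout, $0<\epsilon\le1$, $0<\delta<1$ and $\Lambda=\ln(2/\delta)$.

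We measure the cost by entanglement infidelity. A *product source* emits in round $t$ the first half of a fixed pure state $\Phi_t$ on $A_tB_t$, and touches neither half again. If $\varsigma_t$ is the state of $A_tB_t$ after delivery, let
$$
D_t=1-\langle\Phi_t|\varsigma_t|\Phi_t\rangle .
$$
The *disturbance* $D$ of the certifier is the supremum of $D_t$ over all rounds and product sources. Spot-checking, with each tested system replaced by an orthogonal erasure flag, has $D=p$.

Restricting this definition to product sources strengthens our lower bounds. The infidelity bound in our main theorem holds for every source.

## III. Confidence bounds

We use the following form of Freedman's inequality.

**Theorem 1 (Freedman [14]).** *Let $Z_1,\dots,Z_n$ be martingale differences with $|Z_i|\le R$, whose conditional variances sum to at most $V$ almost surely. Then, for $y>0$,*
$$
\Pr\Big(\Big|\sum_iZ_i\Big|\ge y\Big)\le2\exp\Big[-\frac{y^2}{2(V+Ry/3)}\Big].
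$$
*In particular, $|\sum_iZ_i|\le R\Lambda/3+\sqrt{2V\Lambda+(R\Lambda/3)^2}$ with probability at least $1-\delta$.*

### A. A pointer under coherent feedback

The pointer has position $x$ and momentum $\Theta$, with $[x,\Theta]=i$. Its initial wave function is $\varphi(x)\propto(1-x^2/\ell^2)^2$ on $[-\ell,\ell]$ and zero elsewhere. Appendix A gives
$$
\langle x^2\rangle=\ell^2/11,\qquad \langle\Theta^2\rangle=3/\ell^2. \tag{1}
$$
The protocol has three steps.

1. *Measurement design.* Choose $\ell$ and an integer $\tau\ge1$. Divide the rounds into consecutive blocks of length $\tau$, the last possibly shorter.
2. *Data collection.* Prepare a fresh pointer at the start of each block. In every round, apply $U=e^{-iW\otimes\Theta}$ to the system and the pointer, and deliver the system. At the end of block $i$, measure $x$ and publish the result $Y_i$.
3. *Certification.* Output $\hat\omega=N^{-1}\sum_iY_i$.

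No private classical randomness is needed, and the source may know the block boundaries.

**Lemma 1 (Block error).** *For a block of $k$ rounds, let $Z=Y-\sum_t\omega_t$, with the sum taken over the block. For every source, conditioned on the history at the start of the block,*
$$
|Z|\le\ell+2k,\qquad \mathbb E Z=0,\qquad \mathbb E Z^2\le\frac{\ell^2}{11}+k^2 .
$$

*Proof.* Number the rounds of the block $1,\dots,k$. Purify the conditional state of everything except the fresh pointer, and call it $\psi_0$. Dilate the source's operation before round $t$ to an isometry $S_t$, which writes its classical outcome into a register that is only read afterwards. Then $\omega_t$ is a self-adjoint function of these registers.

Replace $W$ in the $t$-th coupling by $G_t=W-\omega_t$. The additional factor $e^{i\omega_t\Theta}$ commutes with all later operations and translates the pointer by $-\omega_t$. The final position in this modified experiment therefore has the law of $Z$. Each coupling translates the pointer by at most $\|G_t\|_\infty\le2$, which proves the first claim.

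The momentum wave function $\hat\varphi$ is real because $\varphi$ is real and even. In the momentum representation, where $x=i\partial_\theta$, the state after round $t$ is $\hat\varphi(\theta)\psi_t(\theta)$, with
$$
\psi_t(\theta)=e^{-i\theta G_t}S_t\,\psi_{t-1}(\theta),\qquad\|\psi_t(\theta)\|=1. \tag{2}
$$
Let $\mathbb E_\theta$ denote the average with density $\hat\varphi^2$. Taking this average traces out the pointer. Since $\omega_t$ is the conditional mean of $W$, and the $t$-th coupling commutes with $G_t$,
$$
\mathbb E_\theta\langle\psi_t|G_t|\psi_t\rangle=0,\qquad
\mathbb E_\theta\|G_t\psi_t\|^2=\mathbb E\big[\operatorname{tr}(W^2\rho_t)-\omega_t^2\big]\le1. \tag{3}
$$
These identities do not require $A_t$ to be independent of the pointer.

Let $T_t(\theta)$ be the product of the isometries in Eq. (2) after step $t$, so that $T_t\psi_t=\psi_k$. The product rule gives
$$
i\,\partial_\theta\psi_k=\sum_{t=1}^kT_tG_t\psi_t . \tag{4}
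$$
Because $\int\hat\varphi\hat\varphi'\,d\theta=0$, it follows that
$$
\mathbb EZ=\mathbb E_\theta\langle\psi_k|i\partial_\theta\psi_k\rangle=\sum_t\mathbb E_\theta\langle\psi_t|G_t|\psi_t\rangle=0 .
$$

For the second moment,
$$
\mathbb EZ^2=\int\|\hat\varphi'\psi_k+\hat\varphi\,\partial_\theta\psi_k\|^2d\theta
=\int(\hat\varphi')^2d\theta+\mathbb E_\theta\|\partial_\theta\psi_k\|^2 .
$$
The cross term vanishes because $2\operatorname{Re}\langle\psi_k|\partial_\theta\psi_k\rangle=\partial_\theta\|\psi_k\|^2=0$. The first term on the right is $\ell^2/11$ by Eq. (1). By Eqs. (3) and (4) and Minkowski's inequality, the second is at most $k^2$. ∎

The term $k^2$ is the usual Heisenberg bound for $k$ sequential uses of a unitary [15]. Here it limits how far the source can move the pointer by probing its momentum.

### B. Quantum certification

**Theorem 2 (Certification without test rounds).** *Let $\tau$ divide $N$, and set $\ell=\sqrt{11}\,\tau$, $p=1/(2\tau)$ and $K=pN$. For every source, the protocol has the following properties.*

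*(i) All $N$ systems are delivered, and $\operatorname{tr}(W\rho'_t)=\omega_t$ in every round.*

*(ii) With probability at least $1-\delta$,*
$$
|\hat\omega-\bar\omega|\le\frac{\Lambda}{K}+\sqrt{\frac{2\Lambda}{K}+\frac{\Lambda^2}{K^2}} . \tag{5}
$$

*(iii) In each round, the joint state of $A_t$ and everything outside the certifier changes under the coupling by an infidelity of at most $\frac{12}{11}p^2$. In particular, $D\le\frac{12}{11}p^2$.*

*Proof.* Claim (i) holds because $U$ commutes with $W$.

By Lemma 1, the block errors $Z_i$ are martingale differences, and their sum is $N(\hat\omega-\bar\omega)$. They satisfy $|Z_i|\le(\sqrt{11}+2)\tau\le3/p$. Their conditional variances sum to at most $(N/\tau)\,2\tau^2=N/p$. Theorem 1 with $R=3/p$ and $V=N/p$ gives Eq. (5).

For (iii), every operation within a block commutes with $\Theta$, so the momentum density remains $\hat\varphi^2$ whatever the source does. The states to be compared thus have the form $\mathbb E_\theta\varrho_\theta$ and $\mathbb E_\theta\,e^{-i\theta W}\varrho_\theta e^{i\theta W}$, for normalized states $\varrho_\theta$. For a purification $\psi$ of $\varrho_\theta$,
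$$
|\langle\psi|e^{-i\theta W}|\psi\rangle|\ge\langle\psi|\cos(\theta W)|\psi\rangle\ge1-\theta^2/2 .
$$
Uhlmann's theorem and joint concavity of the root fidelity give $\sqrt F\ge1-\langle\Theta^2\rangle/2$. Hence
$$
1-F\le\langle\Theta^2\rangle=\frac{3}{11\tau^2}=\frac{12}{11}p^2. \tag{6}
$$
∎

To compare with Ref. [1], let $q=1-p$. The second-moment operator of any unbiased single-shot estimator dominates the square of its observable. The variance parameter in [1, Theorem 4] is therefore at least $q/p$ in our normalization. At the typical number $qN$ of use rounds, the radius in that theorem is at least $\sqrt{2\Lambda/(qK)}$. The leading term of Eq. (5) is no larger, while the disturbance falls from $p$ to $\frac{12}{11}p^2$.

For the values $N=815000$ and $p=0.01$ used in Ref. [1], an expected loss of $8150$ systems is replaced by a summed infidelity below $89$.

**Corollary 1.** *If $N\ge10\Lambda/\epsilon^2$, there is an $(\epsilon,\delta)$-valid certifier with*
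$$
D\le\frac{110\,\Lambda^2}{N^2\epsilon^4}.
$$
*For a product source, the joint state of all delivered systems and their references has infidelity at most $110\Lambda^2/(N\epsilon^4)$ with $\bigotimes_t\Phi_t$.*

*Proof.* Take $\tau=\lfloor N\epsilon^2/(10\Lambda)\rfloor$ and $\ell=\sqrt{11}\tau$. There are at most $2N/\tau$ blocks, so Lemma 1 allows $V=3N\tau$ and $R=6\tau$. Theorem 1 with $y=N\epsilon$ bounds the failure probability by $2e^{-N\epsilon^2/(10\tau)}\le\delta$.

Since $\tau\ge N\epsilon^2/(20\Lambda)$, Eq. (6) gives the bound on $D$. The projectors onto the states $\Phi_t$ commute, so a union bound shows that the joint infidelity is at most $\sum_tD_t\le ND$. ∎

At fixed accuracy and confidence, the entire output of a product source is therefore asymptotically undisturbed, although the certificate holds against every source.

### C. Sources with classical memory

We say that a source has *classical memory* if, conditioned on $\mathcal F_{t-1}$, the system $A_t$ is prepared afresh and is thus uncorrelated with the certifier. The history may still contain the results of arbitrary measurements on delivered systems. For these sources, the standard single-pointer measurement [8, 9] remains valid.

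**Theorem 3 (Classical memory).** *If $N\ge8\Lambda/\epsilon^2$, the protocol with $\tau=N$ and $\ell=N\epsilon/2$ is $(\epsilon,\delta)$-valid for sources with classical memory, and $D\le12/(N\epsilon)^2$.*

*Proof.* Let $M_t$ be the expectation of $\exp[\lambda(x-\sum_{s\le t}\omega_s)]$ after round $t$. The source's operations do not change this expectation. The coupling maps $e^{\lambda x}$ to $e^{\lambda W}\otimes e^{\lambda x}$. Conditional independence and Hoeffding's lemma, $\operatorname{tr}(\rho_te^{\lambda(W-\omega_t)})\le e^{\lambda^2/2}$, give $M_t\le e^{\lambda^2/2}M_{t-1}$.

Thus $M_N\le e^{|\lambda|\ell+N\lambda^2/2}$. Markov's inequality with $\lambda=\pm\epsilon/2$ bounds the failure probability by $2e^{-N\epsilon^2/8}\le\delta$. Finally, $D\le\langle\Theta^2\rangle=3/\ell^2$, as in Eq. (6). ∎

## IV. Observable estimation protocols

### A. One qubit of memory

A single qubit can replace the pointer if the certifier has private randomness. To keep the readout exactly unbiased, we express the derivative of a band-limited function through its translates. This is the idea behind general parameter-shift rules [16].

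**Theorem 4 (One-qubit certification).** *There is a universal constant $C$ such that, for $N\ge C\Lambda/\epsilon^2$, an $(\epsilon,\delta)$-valid certifier with one qubit of quantum memory achieves $D\le C\Lambda^2/(N^2\epsilon^4)$ and $\operatorname{tr}(W\rho'_t)=\omega_t$.*

*Proof.* Fix a smooth odd function $g$ of period $4$ with $g(s)=s$ on $[-1,1]$. Its Fourier series can be written as
$$
g(s)=\frac i2\sum_{m\in\mathbb Z}c_me^{-i\pi ms/2},
$$
where $c_{-m}=-c_m$ is real and $c_m=O(|m|^{-4})$.

Let $\mu_a\propto(1+|a|)^{-4}$ be a probability distribution on $\mathbb Z$. For $b\ne a$, either $|b|\ge|a|/2$ or $|a-b|\ge(1+|a|)/3$. Consequently $\sum_{b\ne a}\mu_b|a-b|^{-4}=O(\mu_a)$. For a small universal $\nu_0>0$, the weights
$$
\nu_{ab}=\nu_0(\mu_a+\mu_b)|a-b|^{-4}\qquad(a\ne b)
$$
therefore satisfy $\sum_{b\ne a}\nu_{ab}\le\mu_a$. Choose the diagonal entries so that $\nu$ is a symmetric distribution with both marginals equal to $\mu$.

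Set $\theta_a=\pi a/(2\tau)$. In each block, privately draw $(a,b)\sim\nu$ and prepare the qubit in $|+\rangle$. In every round, apply
$$
e^{-i\theta_aW}\otimes|0\rangle\langle0|+e^{-i\theta_bW}\otimes|1\rangle\langle1|,
$$
which commutes with $W$. At the end of the block, measure $\sigma_y$ on the qubit, with outcome $y=\pm1$, and publish
$$
Y=-\tau\,y\,c_{b-a}\,\frac{\mu_a+\mu_b}{4\nu_{ab}},
$$
with $Y=0$ if $a=b$. Then $|Y|=O(\tau)$.

Condition on the history at the start of the block. Define $\psi_t(\theta)$ as in Eq. (2), with $W$ in place of $G_t$, and let $\psi(\theta)$ be the last of these vectors. The final state is $[\psi(\theta_a)|0\rangle+\psi(\theta_b)|1\rangle]/\sqrt2$, so
$$
\mathbb E[y\mid a,b]=J_{ab}:=\operatorname{Im}\langle\psi(\theta_a)|\psi(\theta_b)\rangle .
$$

The vector $\psi(\theta)$ is a finite sum of terms proportional to $e^{-i\theta s}$ with $|s|\le\tau$. On this range $s=\tau g(s/\tau)$. Hence
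$$
i\psi'(\theta)=\frac{i\tau}{2}\sum_mc_m\psi(\theta+\theta_m).
$$
Take the inner product with $\psi(\theta)$ at $\theta=\theta_a$, keep the real part, and use the product rule (4). This gives
$$
\sum_t\langle\psi_t(\theta_a)|W|\psi_t(\theta_a)\rangle=-\frac\tau2\sum_bc_{b-a}J_{ab}. \tag{7}
$$

Now average Eq. (7) over $a\sim\mu$. Tracing out the qubit and the private labels leaves the $\mu$-mixture of the states $\psi_t(\theta_a)$, so the left side becomes $\mathbb E\sum_t\omega_t$. The product $c_{b-a}J_{ab}$ is symmetric in $a$ and $b$, so the right side becomes $\mathbb EY$.

The block errors are thus martingale differences of size $O(\tau)$. Theorem 1 gives validity for $\tau=\lfloor cN\epsilon^2/\Lambda\rfloor$, with a small universal $c>0$. The argument for Eq. (6) gives $D\le\sum_a\mu_a\theta_a^2=O(\tau^{-2})$. ∎

### B. Simultaneous certification

For observables $W_1,\dots,W_L$, we use $L$ pointers with common block boundaries. Each system is coupled to them in the order $j=1,\dots,L$ and then delivered. Pointer $j$ yields an estimate $\hat\omega_j$.

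**Theorem 5 (Many observables).** *Let $\|W_j\|_\infty\le1$, $\Lambda_L=\ln(4L/\delta)$ and $N\ge400L\Lambda_L/\epsilon^3$. Choose $\tau=\lfloor N\epsilon^2/(40\Lambda_L)\rfloor$ and $\ell=\sqrt{11}\tau$. Then*
$$
D\le\frac{1750\,L\Lambda_L^2}{N^2\epsilon^4}.
$$
*For every source, with probability at least $1-\delta$, each $\hat\omega_j$ is within $\epsilon$ of both $N^{-1}\sum_t\operatorname{tr}(W_j\rho_t)$ and $N^{-1}\sum_t\operatorname{tr}(W_j\rho'_t)$. If the observables commute, $N\ge40\Lambda_L/\epsilon^2$ suffices.*

*Proof.* Let $\rho_t^{(j)}$ be the state of $A_t$ after $j$ couplings, conditioned on $\mathcal F_{t-1}$. From the viewpoint of pointer $j$, the other pointers are part of the source. Apply the proof of Corollary 1 with accuracy $\epsilon/2$ and failure probability $\delta/(2L)$. With probability at least $1-\delta/2$,
$$
\Big|\hat\omega_j-\frac1N\sum_t\operatorname{tr}\big(W_j\rho_t^{(j-1)}\big)\Big|\le\frac\epsilon2\quad\text{for all }j. \tag{8}
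$$
If the observables commute, no coupling changes their expectation values, and the accuracy claim follows.

In general, let
$$
d_t=\max_{0\le j,j'\le L}\tfrac12\|\rho_t^{(j)}-\rho_t^{(j')}\|_1\in[0,1].
$$
Condition on the start of the block. By Eq. (6), each coupling changes the joint state of $A_t$ and the classical history by at most $\sqrt{3/11}/\tau$ in trace distance. That distance equals the expected trace distance between the conditional states. The conditional mean of $d_t$ is therefore at most $\beta=\sqrt{3/11}\,L/\tau$.

Apply $e^u\le1+2u$, valid on $[0,1]$, to the sum of $d_t/\tau$ over each block in turn. This gives $\mathbb E\exp(\sum_td_t/\tau)\le\exp(2\beta N/\tau)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\frac2N\sum_td_t\le4\beta+\frac{2\tau\Lambda}{N}\le\frac{2.1L}{\tau}+\frac{\epsilon^2}{20}\le\frac\epsilon2 .
$$
The last step uses $\tau\ge N\epsilon^2/(80\Lambda_L)\ge5L/\epsilon$. Replacing $\rho_t^{(j-1)}$ in Eq. (8) by $\rho_t$ or $\rho'_t$ thus costs at most $\epsilon/2$.

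On a product source, each round applies the unitary $U_\theta=e^{-i\theta_LW_L}\cdots e^{-i\theta_1W_1}$, with independent symmetric angles. Its mean is a product of the contractions $\mathbb E\cos(\theta_jW_j)$, each within $\langle\Theta^2\rangle/2$ of the identity. The fidelity is at least
$$
|\langle\Phi_t|\mathbb EU_\theta|\Phi_t\rangle|^2\ge1-L\langle\Theta^2\rangle .
$$
Hence $D\le3L/(11\tau^2)$, and $\tau\ge N\epsilon^2/(80\Lambda_L)$ gives the stated bound. ∎

Spot-checking classical shadows [1, Theorem 5] use a testing probability of order $S^2\Lambda_L/(N\epsilon^2)$, where the squared shadow norm $S^2$ can grow exponentially with the number of qubits. The bound above decays as $N^{-2}$ and contains no such norm. It has a factor $L$ instead, which the next section shows to be necessary.

## V. Optimality

**Theorem 6 (Lower bounds).** *There is a universal $c>0$ such that the following statements hold whenever $\epsilon\le1/512$, $\delta\le1/4$ and $N\ge\ln(1/\delta)/\epsilon^2$.*

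*(i) A certifier that keeps only classical data between rounds and is $(\epsilon,\delta)$-valid for i.i.d. sources has $D\ge c\ln(1/\delta)/(N\epsilon^2)$.*

*(ii) A certifier that is $(\epsilon,\delta)$-valid for product sources has $D\ge c/(N\epsilon)^2$.*

*(iii) A certifier of $L$-qubit systems that is $(\epsilon,\delta)$-valid for each of $\sigma_z^{(1)},\dots,\sigma_z^{(L)}$, for all sources, has*
$$
D\ge c\min\Big\{\frac{L}{N^2\epsilon^4},\frac1{N\epsilon^2}\Big\}.
$$

*(iv) A certifier that is $(\epsilon,\delta)$-valid for all sources has $D\ge c\ln^2(1/\delta)/(N^2\epsilon^4)$.*

*Parts (i), (ii) and (iv) hold for every $W$ with extreme eigenvalues $\pm1$. Parts (ii)–(iv) allow unlimited quantum memory.*

For a single observable, we restrict the inputs to the span of two extreme eigenvectors. This identifies $W$ with $\sigma_z$ and corresponds to $L=1$. The proof uses a hybrid argument in the style of Ref. [17]. The dependence on $L$ parallels lower bounds for pan-private streaming algorithms [18].

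### A. Information extracted in one round

For $b\in\{\pm1\}^L$, let
$$
\varrho_b=\bigotimes_{j=1}^L\frac12\Big(\mathbb 1+\frac{b_j}2\sigma_z\Big),\qquad
\Phi_b=\sum_z\sqrt{\varrho_b(z)}\,|z\rangle_A|z\rangle_B,
$$
where $\varrho_b(z)$ are the diagonal entries of $\varrho_b$. Write $b^j$ for $b$ with its $j$-th sign flipped, and set
$$
\eta=\sqrt{4D/(3L)}+D .
$$
For $L=1$ we have $\eta\le3\sqrt D$.

**Lemma 2.** *Fix product inputs before round $t$. Let $\Gamma(\varrho)$ be the joint state of the certifier's memory and all records after round $t$, when the input of that round is $\varrho$. For every $b$,*
$$
\frac1L\sum_{j=1}^L\frac12\big\|\Gamma(\varrho_{b^j})-\Gamma(\varrho_b)\big\|_1\le\eta. \tag{9}
$$
*If $L=1$, the outcome laws $P$ and $P'$ of any measurement on $\Gamma(\varrho_+)$ and $\Gamma(\varrho_-)$ satisfy $\chi^2(P'\|P)\le10D_t$, where $D_t$ is the infidelity on input $\Phi_+$.*

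*Proof.* Let $h_j(z)=\varrho_{b^j}(z)/\varrho_b(z)-1$, regarded as a diagonal operator on $B$. Under $\varrho_b$ these variables are independent. Each equals $-2/3$ with probability $3/4$ and $2$ with probability $1/4$. The vectors $h_j\Phi_b$ are therefore orthogonal to each other and to $\Phi_b$, and have squared norm $4/3$.

Purify the experiment with input $\Phi_b$. After round $t$ its state is $\Psi=\Phi_b\otimes e+f$, where $(\langle\Phi_b|\otimes\mathbb 1)f=0$ and $\|f\|^2=D_t\le D$. Put $f_j=(\langle\Phi_b|h_j\otimes\mathbb 1)f$. Bessel's inequality gives $\sum_j\|f_j\|^2\le\frac43\|f\|^2$.

Inserting $\mathbb 1+h_j$ on $B$ changes the input from $\varrho_b$ to $\varrho_{b^j}$. For any Hermitian $E$ on the memory and records, we thus have
$$
\operatorname{tr}\big[E\big(\Gamma(\varrho_{b^j})-\Gamma(\varrho_b)\big)\big]
=\langle\Psi|h_j\otimes E|\Psi\rangle
=2\operatorname{Re}\langle e|E|f_j\rangle+\langle f|h_j\otimes E|f\rangle. \tag{10}
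$$
Since $\|h_j\|_\infty=2$, the trace norm in Eq. (9) is at most $2\|f_j\|+2D$. Averaging over $j$ and using Cauchy–Schwarz proves Eq. (9).

Now let $L=1$. For a POVM $\{E_y\}$, set $e^y=\sqrt{E_y}\,e$ and $f^y=\sqrt{E_y}f$. Then $P(y)=\|e^y\|^2+\|f^y\|^2$, and Eq. (10) gives
$$
|P'(y)-P(y)|\le\|f^y\|\Big(\frac4{\sqrt3}\|e^y\|+2\|f^y\|\Big)\le\|f^y\|\sqrt{\tfrac{28}3P(y)} .
$$
Hence $\sum_y[P'(y)-P(y)]^2/P(y)\le\frac{28}3D_t$. General outcome spaces follow by taking the supremum over finite partitions. ∎

### B. Independent preparations

*Proof of Theorem 6(i).* Compare the i.i.d. sources $\varrho_+$ and $(1-3\epsilon)\varrho_++3\epsilon\varrho_-$, whose means differ by $3\epsilon$. Let $P$ and $P'$ be the corresponding laws of all the certifier's classical data, including its private data.

Given the past data $u$, the certifier applies a fixed instrument in round $t$. Let $D_t(u)$ be its infidelity on $\Phi_+$. By Lemma 2 and linearity, the conditional relative entropy of that round is at most $10(3\epsilon)^2D_t(u)$. The average of $D_t(u)$ under $P'$ is the infidelity for a product source, so it is at most $D$. The chain rule gives $\mathrm{KL}(P'\|P)\le90N\epsilon^2D$.

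The estimate distinguishes the two sources with both error probabilities at most $\delta$. By data processing,
$$
\mathrm{KL}(P'\|P)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac13\ln\frac1\delta ,
$$
which proves the claim. ∎

*Proof of Theorem 6(ii).* Starting from $\varrho_+^{\otimes N}$, replace $k=\lfloor2\epsilon N\rfloor+1\le3\epsilon N$ inputs by $\varrho_-$. The target changes by more than $2\epsilon$, so the law of the estimate changes by at least $1/2$ in total variation. By Eq. (9), each replacement contributes at most $3\sqrt D$. Thus $9\epsilon N\sqrt D\ge1/2$. ∎

### C. Entangled preparations

For an integer $n\le N$, form $n$ blocks of length $\tau=\lfloor N/n\rfloor$, so that $n\tau\ge N/2$. The leftover rounds come last and carry a fixed state. For each block, the source prepares
$$
2^{-L/2}\sum_b|b\rangle_C\otimes\Phi_b^{\otimes\tau}
$$
and emits the $A$ systems one at a time. The *early* source measures $C$ before the block, and the *late* source measures it after the block. Let $b_i$ be the outcome for block $i$.

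This measurement commutes with the certifier's operations. Both sources therefore give the same joint law $\mathbb P$ of the labels and records, under which the labels are independent and uniform.

Their targets differ. In a round $t$ of block $i$, the conditional mean of $\sigma_z^{(j)}$ is $b_{ij}/2$ for the early source and $m_{tj}/2$ for the late source, where
$$
m_{tj}=\mathbb E[b_{ij}\mid b_1,\dots,b_{i-1},\text{ records before round }t].
$$
Let $\bar m_{ij}$ be the average of $m_{tj}$ over block $i$. The two targets differ by $\frac\tau{2N}\sum_i(b_{ij}-\bar m_{ij})$, and $\frac\tau{2N}\ge\frac1{4n}$. A valid estimate is within $\epsilon$ of both targets with probability at least $1-2\delta$. Hence, for every $j$,
$$
\mathbb P\Big(\Big|\sum_i(b_{ij}-\bar m_{ij})\Big|>8\epsilon n\Big)\le2\delta. \tag{11}
$$

Next, fix $b_1,\dots,b_i$. Let $\Delta_{ij}$ be the total variation distance between the laws of the records through block $i$, with and without $b_{ij}$ flipped. Change the inputs of the block one at a time, starting from the last. At each step the earlier inputs are unchanged and do not depend on $j$. Eq. (9) and contractivity of the trace distance then give
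$$
\frac1L\sum_j\Delta_{ij}\le\tau\eta. \tag{12}
$$
Below, $\mathcal G_i$ contains the labels and records through block $i$.

*Proof of Theorem 6(iii).* Take $n=\lfloor(64\epsilon)^{-2}\rfloor$. Then $64\le n\le N$ and $8\epsilon n\le\sqrt n/8$.

For a uniform sign, the expected absolute posterior mean equals the total variation distance between the two conditional laws. Revealing the other coordinates of $b_i$ can only increase this expectation. Thus
$$
\mathbb Em_{tj}^2\le\mathbb E|m_{tj}|\le\mathbb E\Delta_{ij}.
$$
By Eq. (12) and convexity, some $j$ satisfies $\sum_i\mathbb E\bar m_{ij}^2\le n\tau\eta$. Since $\mathbb E[\bar m_{ij}\mid\mathcal G_{i-1}]=0$, Chebyshev's inequality gives
$$
\mathbb P\Big(\Big|\sum_i\bar m_{ij}\Big|>\frac{\sqrt n}8\Big)\le64\tau\eta .
$$

The sum $\sum_ib_{ij}$ takes values spaced by $2$, each with probability at most $1/\sqrt n$. It lies in $[-\sqrt n/4,\sqrt n/4]$ with probability at most $1/4+1/\sqrt n\le3/8$. The event in Eq. (11) therefore has probability at least $5/8-64\tau\eta$.

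As $2\delta\le1/2$, we obtain $\tau\eta\ge1/512$, and so $\eta\ge n/(512N)$. One of the two terms defining $\eta$ is at least half this value, which proves the claim. ∎

*Proof of Theorem 6(iv).* Set $L=1$ and drop the index $j$. If $\ln(1/\delta)<1024$, the claim follows from (iii) after decreasing $c$. Otherwise take
$$
n=\Big\lfloor\frac{\ln(1/\delta)}{2048\epsilon^2}\Big\rfloor,
$$
so that $1/(4\epsilon^2)<n\le N$. Suppose, for a contradiction, that $\tau\eta\le1/8$.

Let $\mathbb P_\kappa$ be the law obtained by drawing the labels independently with mean $\kappa=32\epsilon$ and running the same certifier. The functions $m_t$ remain those defined under $\mathbb P$.

Given $\mathcal G_{i-1}$, let $T_i$ be the total variation distance between the laws of the records in block $i$ for $b_i=+1$ and $b_i=-1$. For fixed earlier labels, the average of $T_i$ over the earlier records is $\Delta_i$. Eq. (12) therefore gives $\mathbb E_\kappa T_i\le1/8$.

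Let $P_\pm$ be the conditional densities of the block's records before round $t$. Then $m_t=(P_+-P_-)/(P_++P_-)$, and
$$
\mathbb E_\kappa[m_t\mid\mathcal G_{i-1}]=\frac\kappa2\int\frac{(P_+-P_-)^2}{P_++P_-}\le\kappa T_i .
$$
Thus $\xi_i=b_i-\bar m_i$ has conditional mean at least $\kappa(1-T_i)$ under $\mathbb P_\kappa$, and $|\xi_i|\le2$.

By Markov's inequality, $\sum_iT_i\le n/2$ with probability at least $3/4$. By Chebyshev's inequality, $\sum_i\xi_i$ is within $4\sqrt n$ of the sum of its conditional means with probability at least $3/4$. Hence, with $\mathbb P_\kappa$-probability at least $1/2$,
$$
\sum_i\xi_i\ge16\epsilon n-4\sqrt n>8\epsilon n .
$$

The likelihood ratio $d\mathbb P_\kappa/d\mathbb P=\prod_i(1+\kappa b_i)$ has second moment $(1+\kappa^2)^n$. Cauchy–Schwarz and Eq. (11) now give
$$
\frac14\le2\delta(1+\kappa^2)^n\le2\delta\,e^{1024\epsilon^2n}\le2\sqrt\delta,
$$
which is false for $\ln(1/\delta)\ge1024$. Therefore $3\sqrt D\ge\eta>1/(8\tau)\ge n/(8N)$, and the claim follows. ∎

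## VI. Conclusions

A history-dependent source can be certified without setting any of its systems aside. With one qubit of coherent memory, the infidelity per round is of the order of the square of the spot-checking rate, and no larger memory improves on this by more than a constant factor. At fixed accuracy, the summed infidelity decreases as $1/N$, whereas spot-checking always destroys of order $\epsilon^{-2}\ln(1/\delta)$ systems.

The improvement requires a trusted coherent coupling to $W$ and a memory that stays coherent for one block. Theorem 6(i) shows that some quantum memory is necessary. The residual noise is unheralded, unlike the loss in spot-checking. For sources with coherent feedback, our $p^2$ bound is on infidelity and implies only an $O(p)$ bound on trace distance. The lower bounds for entangled sources concern the past-conditional averages certified in Refs. [1, 3], and other notions of a certificate may have different costs.

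For many observables, Theorems 5 and 6(iii) agree in the worst case up to a factor of order $\ln^2(4L/\delta)$. We have not closed this gap. We also do not know whether noncommuting families require the condition $N\ge400L\Lambda_L/\epsilon^3$.

## Appendix A: Moments of the pointer

Let $f(u)=(1-u^2)^2$ on $[-1,1]$ and $f(u)=0$ elsewhere. This function is continuously differentiable. Expanding the polynomials gives
$$
\int f^2\,du=\frac{256}{315},\qquad\int u^2f^2\,du=\frac{256}{3465},\qquad\int(f')^2du=\frac{256}{105}.
$$
For $\varphi(x)\propto f(x/\ell)$, it follows that
$$
\langle x^2\rangle=\ell^2\,\frac{\int u^2f^2}{\int f^2}=\frac{\ell^2}{11},\qquad
\langle\Theta^2\rangle=\frac1{\ell^2}\,\frac{\int(f')^2}{\int f^2}=\frac3{\ell^2},
$$
which is Eq. (1).
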